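# Number of Contact States for the Linear Complementarity Problem in Beam Contact

Claude

*Autonomous unpublished manuscript*

**Abstract**: The linear complementarity problem (LCP) of a beam with $n$ stabilizers between two walls has exactly one solution for every load. This paper asks how many contact states that solution passes through when a single load, the tilt at one end, is increased from zero. For a uniform weightless beam with identical, equally spaced stabilizers, the answer is $n^2+1$ as long as $n\le 9$. We prove that its true order is $n^{5/2}(\log n)^{\gamma}$, where $\gamma=\log_3 4-3/2\approx-0.238$. Over a bounded range of tilts the order is $n^{3/2}(\log n)^{\gamma}$. Both results are asymptotic formulas whose leading factor is periodic in $\log\log n$, and for small ranges this factor is not constant. For arbitrary spacing, the number of states lies between $n^2+1$ and a Pell number, and both bounds are attained.

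## 1. INTRODUCTION

A parametric LCP is specified by a square matrix $\boldsymbol M$ and a vector $\boldsymbol q(\theta)$ that is affine in a scalar $\theta$. For each $\theta$ one seeks $\boldsymbol z$ such that

$$\boldsymbol z\ge \boldsymbol 0,\qquad \boldsymbol w=\boldsymbol q(\theta)+\boldsymbol M\boldsymbol z\ge \boldsymbol 0,\qquad \boldsymbol z^T\boldsymbol w=0. \tag{1.1}$$

In contact mechanics $\theta$ is a load, and the positive entries of $\boldsymbol z$ identify the contacts that carry force.

**Remark 1.** Vectors and matrices are bold, and vector inequalities hold entrywise. We write $s_+=\max(s,0)$. Logarithms are natural unless a base is shown, and $f\sim g$ means $f/g\to1$.

Xu et al. [1] proved existence and uniqueness for the LCP of a drilling beam whose stabilizers may touch either wall of a borehole. An increasing load therefore produces a well-defined sequence of contact states. The length of this sequence is the number of linear models needed to describe the response. Uniqueness says nothing about this length beyond the bound $3^n$.

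This paper determines the length for the simplest such beam, with $n$ identical, equally spaced stabilizers and one end load. The answer is asymptotic to

$$\Phi(\log_3\log n)\;n^{5/2}(\log n)^{\log_34-3/2},$$

where $\Phi$ is continuous, positive and periodic. The mechanism is a cascade. When a contact at distance $d$ from the preceding one moves over by one stabilizer, the tail of the beam swings out and back through an angle of about $2/d^3$. This swing drives a contact on the opposite wall along all stabilizers farther away than about $3d^3$, and each move of that contact causes a smaller swing. Over a bounded range of loads the resulting exponent is $1+\frac13+\frac19+\dots=\frac32$. For unbounded loads the cascade restarts behind each stabilizer in turn.

Section 2 states the problem and relates it to earlier work. Section 3 constructs the whole loading path, counts its states, and treats arbitrary spacing. Section 4 gives conclusions.

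## 2. PROBLEM STATEMENT FOR THE TILTED BEAM

Consider a planar, weightless Euler–Bernoulli beam with unit bending stiffness and no axial force, lying in a straight borehole. The bit, at $x_0=0$, is held on the axis and tilted downward by $\theta\ge0$. The other end is free. Stabilizers are placed at $0<x_1<\dots<x_n$, each with nominal gap $1$. By linearity, the values of the stiffness and of the common gap only fix units.

With $\boldsymbol x=[x_1\cdots x_n]^T$, the lower and upper gaps $\boldsymbol\gamma_l,\boldsymbol\gamma_u$ and contact forces $\boldsymbol F_l,\boldsymbol F_u$ satisfy

$$\underbrace{\begin{bmatrix}\boldsymbol\gamma_l\\ \boldsymbol\gamma_u\end{bmatrix}}_{\boldsymbol w}=\begin{bmatrix}\boldsymbol K&-\boldsymbol K\\-\boldsymbol K&\boldsymbol K\end{bmatrix}\underbrace{\begin{bmatrix}\boldsymbol F_l\\ \boldsymbol F_u\end{bmatrix}}_{\boldsymbol z}+\begin{bmatrix}\tilde{\boldsymbol q}+\boldsymbol y^*\\-\tilde{\boldsymbol q}+\boldsymbol y^*\end{bmatrix},\qquad \boldsymbol 0\le\boldsymbol w\perp\boldsymbol z\ge\boldsymbol 0, \tag{2.1}$$

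$$K_{ij}=\int_0^\infty(x_i-s)_+(x_j-s)_+\,ds,\qquad \tilde{\boldsymbol q}=-\theta\boldsymbol x,\qquad \boldsymbol y^*=\boldsymbol 1. \tag{2.2}$$

The matrix $\boldsymbol K$ is the Gram matrix of linearly independent functions, so it is positive definite. Put $\boldsymbol F=\boldsymbol F_l-\boldsymbol F_u$. The *contact state* is the vector $\operatorname{sign}\boldsymbol F\in\{-1,0,1\}^n$. Let $N_n(\Theta)$ be the number of states that occur for $0\le\theta\le\Theta$, and let $N_n(\infty)$ be the number that occur for $\theta\ge0$. The problem is to determine these numbers.

The formulation (2.1) comes from the borehole model of Shakib et al. [2]. For general LCPs, exponentially long pivoting paths were found by Murty [3] and, with symmetric positive definite matrices, by Fathi [4]. System (2.1) with $\boldsymbol y^*=\boldsymbol 1$ is also the optimality condition of a Lasso problem. In that language, Mairal and Yu [5] showed that the worst case over all positive definite $\boldsymbol K$ and all load directions is $(3^n+1)/2$ linear segments.

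The closest sharp results for a specific elastic body concern a taut string passing through $n$ gates, which is the dual of the fused Lasso. Its path has $O(n)$ segments when the gates have equal widths [6]. For unequal widths, Bento, Furmaniak and Ray [7] proved that the worst case has order $n^2$.

A beam between walls is a minimum-energy spline in a strip, a classical object of approximation theory [8]. It is also the solution of a constrained linear-quadratic control problem, and for such problems the growth of the number of active sets under grid refinement has been observed numerically [9]. We know of no earlier determination of the order of $N_n$.

## 3. PROOF OF THE COUNTING FORMULAS

### *3.1 Supporting definitions and theorems.*

We work with the height $v(x)$ of the beam above its lowest admissible level, so that $\gamma_{li}=v(x_i)$ and $\gamma_{ui}=2-v(x_i)$.

*Definition 1.* Let $b_0=1$ and $b_j=2$ for $j\ge1$. For $0\le j\le n$, problem $P_j(\sigma)$ asks for a function $v\in C^2[x_j,\infty)$ that is cubic between consecutive points $x_i$, is affine beyond $x_n$, and satisfies $v(x_j)=b_j$ and $v'(x_j)=-\sigma$. For each $i>j$, with $F_i=v'''(x_i+)-v'''(x_i-)$, it must also satisfy

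$$0\le v(x_i)\le2,\qquad F_i>0\Rightarrow v(x_i)=0,\qquad F_i<0\Rightarrow v(x_i)=2. \tag{3.1}$$

Thus $P_0(\theta)$ is the problem of Section 2, while $P_j$ with $j\ge1$ describes a beam leaving the upper wall at $x_j$. In Sections 3.1–3.3 we also allow $b_0=2$, which will be needed for unbounded tilts.

*Theorem 1* (Theorems 5–7 in [1]). If $\boldsymbol K$ is symmetric positive definite and $\boldsymbol y^*>\boldsymbol 0$, then (2.1) has exactly one solution for every $\tilde{\boldsymbol q}$, and this solution satisfies $\boldsymbol F_l^T\boldsymbol F_u=0$.

*Corollary 1.* Each problem $P_j(\sigma)$ has exactly one solution.

*Proof:* For $j=n$ the solution is affine. For $j<n$, integrate $v''(x)=\sum_{i>j}F_i(x_i-x)_+$ twice. This turns $P_j(\sigma)$ into (2.1), with $\boldsymbol K$ built from the points $x_i-x_j$ and with $\tilde q_i=b_j-1-\sigma(x_i-x_j)$. □

*Definition 2.* For the solution of $P_j(\sigma)$, put $\mu_j(\sigma)=v''(x_j)$ and $\nu_j(\sigma)=-v'''(x_j+)$. For an interval $J$, let $C_jJ$ be the number of sign vectors of $(F_{j+1},\dots,F_n)$ that occur for $\sigma\in J$. In particular, $\mu_n=\nu_n=0$ and $C_nJ=1$.

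*Remark 2.* A convex combination of two solutions with the same state is again a solution with that state. Hence each state occupies one interval of loads, on which the solution is affine in the load. This standard observation also appears in [5].

### *3.2 Structure of the loading path.*

In this section the spacing is arbitrary. We build solutions backward from the free end, and *Corollary 1* then shows that there are no others.

*Theorem 2.* On $[0,\infty)$, each $\mu_j$ is continuous and nondecreasing with $\mu_j(0)=0$, and $\nu_j\ge0$.

Fix $j<n$ and put $b=b_j$. For $k>j$ write $L=x_k-x_j$ and $h=x_k-x_{k-1}$. For $k\ge j+2$, let $\tau_{jk}$ be the unique positive root of

$$\Big(1-\frac{h^2}{L^2}\Big)\tau+\frac h2\Big(1-\frac hL\Big)\mu_k(\tau)=\frac{bh^2}{L^3}. \tag{3.2}$$

Set $\tau_{j,j+1}=\infty$, with infinite endpoints omitted from intervals. Then the range $[0,\infty)$ of $\sigma$ is partitioned into consecutive intervals, called *phases*,

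$$O,\ S_n,\ D_n,\ S_{n-1},\ D_{n-1},\ \dots,\ D_{j+2},\ S_{j+1},$$

with the following properties.

1. All forces vanish on $O=[0,\,b/(x_n-x_j)]$.
2. Among $F_{j+1},\dots,F_k$, the only nonzero force on $S_k$ is $F_k>0$, and the only nonzero forces on $D_k$ are $F_{k-1},F_k>0$. In both cases $2-v$ solves $P_k(\tau)$ on $[x_k,\infty)$, where $\tau=v'(x_k)$ is called the *exit slope*.
3. The map $\sigma\mapsto\tau$ is a homeomorphism from $D_k$ onto $(0,\tau_{jk})$, from $S_k$ onto $[0,\tau_{jk}]$ if $k<n$, and from $S_n$ onto $(-b/L,\tau_{jn}]$.
4. The point of $S_k$ with $\tau=0$ is $\sigma=3b/L$, and there $v=b\,(x_k-x)_+^3/L^3$. If $k<n$, this point is the left endpoint of $S_k$.

*Proof:*

We use downward induction on $j$, the case $j=n$ being trivial. By the induction hypothesis, the left side of (3.2) increases continuously and strictly from $0$ to $\infty$. Hence $\tau_{jk}$ is well defined. On $O$ the affine function is a solution.

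Now fix $k>j$ and $\tau\ge0$. On $[x_k,\infty)$, let $v$ be $2$ minus the solution of $P_k(\tau)$. This function satisfies (3.1) for $i>k$. With $\mu=\mu_k(\tau)$ and $\nu=\nu_k(\tau)$, its value and first three derivatives at $x_k+$ are $0,\tau,-\mu,\nu$. We extend it to $[x_j,x_k]$ in two ways, using the variable $r=x_k-x$.

*Single contact.* Set

$$v=-\tau r-\tfrac12\mu r^2+\kappa r^3,\qquad \kappa=\frac{b+\tau L+\mu L^2/2}{L^3}. \tag{3.3}$$

The extension is $C^2$, with $v(x_j)=b$ and $F_k=\nu+6\kappa>0$. Differentiating at $r=L$ gives

$$\sigma=\frac{3b}L+2\tau+\frac{\mu L}2,\qquad \mu_j=\frac{6b}{L^2}+\frac{6\tau}L+2\mu,\qquad \nu_j=6\kappa. \tag{3.4}$$

Both $\sigma$ and $\mu_j$ increase continuously and strictly with $\tau$. If $k=j+1$, there is no further constraint to check.

If $k\ge j+2$, put $\kappa'=\tau/h^2+\mu/(2h)$. Then $h^2(\kappa-\kappa')$ is the right side of (3.2) minus its left side, so $\kappa\ge\kappa'$ exactly when $\tau\le\tau_{jk}$. The function $v/r^3=\kappa-\tau/r^2-\mu/(2r)$ is nondecreasing in $r$ and equals $\kappa-\kappa'$ at $r=h$. For $\tau\le\tau_{jk}$, it follows that $v$ is nonnegative and nondecreasing in $r$ on $[h,L]$. Thus $0\le v\le b$ at all intermediate stabilizers.

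When $k=n$, we also use (3.3) for $-b/L<\tau<0$. Here $\mu=\nu=0$ and $\kappa>0$, so $v$ increases with $r$ from $0$ to $b$ and is admissible. As $\tau\to-b/L$, it tends to the solution at the right endpoint of $O$.

*Double contact.* For $k\ge j+2$ and $0<\tau<\tau_{jk}$, put $E=L-h$ and

$$v=-\tau r-\tfrac12\mu r^2+\kappa'r^3+\eta\,(r-h)_+^3,\qquad \eta=\frac{(\kappa-\kappa')L^3}{E^3}>0. \tag{3.5}$$

Then $v(x_{k-1})=0$ and $v(x_j)=b$, while $F_k=\nu+6\kappa'>0$ and $F_{k-1}=6\eta>0$. For $s=r-h\ge0$ we have

$$v=\alpha s+\tfrac12\beta s^2+(\kappa'+\eta)s^3,\qquad \alpha=2\tau+\frac{\mu h}2,\quad \beta=\frac{6\tau}h+2\mu.$$

All coefficients are positive, so $0\le v\le b$ at the intermediate stabilizers and $\nu_j>0$. Using $v=b$ at $s=E$, we obtain

$$\sigma=\frac{3b}E-2\alpha-\frac{\beta E}2,\qquad \mu_j=\frac{6b}{E^2}-\frac{6\alpha}E-2\beta.$$

Both quantities increase continuously and strictly as $\tau$ *decreases*.

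*Joining the families.* At $\tau=\tau_{jk}$, the functions (3.3) and (3.5) coincide. The solution of $P_k(0)$ is constant, so at $\tau=0$ the function (3.5) becomes $b\,(x_{k-1}-x)_+^3/E^3$. This is the single-contact solution at $k-1$ with exit slope zero.

The families therefore join in the stated order, with $\tau$ increasing on each $S_k$ and decreasing on each $D_k$. Along this chain, $\sigma$ increases continuously and strictly from $0$ to $\infty$, and $\mu_j$ is continuous and nondecreasing. By *Corollary 1*, the chain contains all solutions with $\sigma\ge0$. □

Applying the theorem to $P_k$ shows that the next nonzero force after $F_k$, if there is one, is negative. Contacts thus come singly or in adjacent pairs, and these groups alternate between the walls. In particular, different phases have different states, which gives

$$C_j[0,\infty)=1+C_{j+1}[0,\infty)+\sum_{k=j+2}^n\Big(C_k[0,\tau_{jk}]+C_k(0,\tau_{jk})\Big). \tag{3.6}$$

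### *3.3 Number of states for equal spacing.*

In this section $x_i=i$. *Theorem 3* estimates the size of one swing of the tail. *Theorem 4* reduces the count to a single sequence that satisfies an approximate recurrence. The recurrence is solved in *Theorem 5*, which is the main result.

*Theorem 3.* If $d=k-j\ge2$, then

$$\frac{d^3-d}{b_j}\le\frac1{\tau_{jk}}\le\frac{d^3-d}{b_j}+1. \tag{3.7}$$

*Proof:*

Write $\tau=\tau_{jk}$ and $\bar\tau=b_j/(d^3-d)$. Equation (3.2) becomes

$$\tau+\frac d{2(d+1)}\,\mu_k(\tau)=\bar\tau,$$

so $\tau\le\bar\tau\le1/3$. We claim that $\mu_k(\tau)\le2\tau^2$. This is clear if $k=n$, so let $L=n-k\ge1$.

If $\tau\le6/L$, then $\tau$ lies in phase $O$ or $S_n$ of $P_k$, and (3.4) gives $\mu_k(\tau)=(3\tau/L-6/L^2)_+\le3\tau^2/8$. Otherwise $p=\lfloor6/\tau\rfloor$ satisfies $3/\tau\le p\le L$. Monotonicity and part 4 of *Theorem 2* then give $\mu_k(\tau)\le\mu_k(6/p)=12/p^2\le4\tau^2/3$.

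Hence $0\le\bar\tau-\tau\le\tau^2$, and division by $\tau\bar\tau$ proves (3.7). □

Fix $0<\Theta<\infty$. Constants in $O(\cdot)$ below depend only on an upper bound for $\Theta$.

*Definition 3.* A tilt $\theta\in[0,\Theta]$ selects a phase of $P_0$. If this phase is $S_k$ or $D_k$ with $k<n$, its exit slope selects a phase of $P_k$, and so on. The process stops at a phase $O$ or at index $n$. The list of selected $S$ and $D$ phases is the *word* of $\theta$. Words correspond one-to-one to states.

The initial segments of words are the *nodes* of a tree, whose root is the empty word. The *position* $\ell$ of a node is the index of its last phase, and the root has position $0$. The *step* of a node is its position minus that of its parent.

For a node $\pi$, let $J_\pi$ be the set of exit slopes at its position, taken over all tilts whose word begins with $\pi$. For the root put $J_\pi=[0,\Theta]$. By induction using *Theorem 2*, these tilts form an interval that is mapped homeomorphically onto $J_\pi$. The children of $\pi$ correspond to the $S$ and $D$ phases of $P_\ell$ that meet $J_\pi$. A child is *complete* if its phase is contained in $J_\pi$. Since $J_\pi$ is an interval, each node has at most two incomplete children.

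*Definition 4.* A tilt is *$k$-flat* if $F_k\ne0$ and $v$ is constant on $[k,\infty)$. Let $a_k$ be the number of $k$-flat tilts in $[0,\Theta]$, and let $A(x)=\sum_{1\le k\le x}a_k$.

A $k$-flat solution remains a solution when stabilizers beyond $k$ are added or removed. By *Corollary 1*, $a_k$ is therefore the same for all $n\ge k$.

A tilt is $k$-flat exactly when its word ends in $S_k$ with exit slope zero. By part 4 of *Theorem 2*, for every $n\ge k$,

$$a_k=\#\Big\{\text{nodes }\pi\text{ of position }\ell<k:\ \frac{3b_\ell}{k-\ell}\in J_\pi\Big\}. \tag{3.8}$$

*Theorem 4.* We have $A(x)=O(x^2)$, and

$$N_n(\Theta)=2A(n)+O(n^{2/3}), \tag{3.9}$$

$$a_n=2A\big((n/3)^{1/3}\big)+O(n^{1/3}). \tag{3.10}$$

*Proof:*

*Step 1: growth along a word.* Suppose a node $\pi$ of step $d\ge2$ has a child of step $d'$. By (3.7), $J_\pi\subset[0,2/(d^3-d)]$. By *Theorem 2*, the phase of the child lies in $(2/d',\infty)$. Hence

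$$d'>d^3-d\ge\tfrac34d^3\ge3d. \tag{3.11}$$

Steps of size $1$ can thus occur only at the start of a word. By (3.4), each such step that does not end at $n$ lowers the slope by at least $3$, so a word has at most $\Theta/3+1$ of them. A node of step $d$ consequently has position at most $\Theta/3+1+3d/2$. Applying this to the parent and using (3.11), we find a constant $c\ge1$ such that

$$\text{the parent of a node of step }d\text{ has position at most }c\,d^{1/3}. \tag{3.12}$$

*Step 2: a rough count.* Let $R(x)$ be the number of nodes of position at most $x$. Let $Q(x)$ be the number of nodes having a child of position at most $x$. A node has at most two children at each position, so for $x\ge1$,

$$Q(x)\le R(cx^{1/3}),\qquad R(x)\le1+2xQ(x)\le3xR(cx^{1/3}).$$

Distinct nodes determine distinct sign vectors, so also $R(x)\le3^x$. For large $x$ we have $cx^{1/3}\le x/2$ and $3x(cx^{1/3})^2\le x^2$. Induction over dyadic ranges of $x$ now gives, uniformly in $n$,

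$$R(x)=O(x^2),\qquad Q(x)=O(x^{2/3}). \tag{3.13}$$

*Step 3: nodes, flat tilts and states.* Let $1\le x\le n$, and let $\pi$ be a node of position $\ell$. Its children of position at most $x$ are consecutive phases, alternating between the types $S$ and $D$. Let $e_\pi$ be the number of $k\in(\ell,x]$ for which $\pi$ is counted in (3.8). Each such $k$ gives a child $S_k$, and each complete child $S_k$ with $k\le x$ gives such a $k$.

The number of these children therefore differs from $2e_\pi$ by at most $5$. Both numbers vanish unless $\pi$ is counted by $Q(x)$. Summing over $\pi$ yields

$$R(x)=2A(x)+O(x^{2/3}). \tag{3.14}$$

Since $n$ is arbitrary, $A(x)=O(x^2)$.

Every complete node is itself the word of some tilt. This is clear at position $n$. At a position $k<n$, its set of slopes contains $(0,\tau_{jk})$, where $j$ is the position of its parent, and so it meets phase $O$ of $P_k$. The root is the word of $\theta=0$. Hence $R(n)-2Q(n)\le N_n(\Theta)\le R(n)$, and (3.9) follows.

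*Step 4: the recurrence.* Put $X=(n/3)^{1/3}$. We may assume that $n$ is large. We compare the nodes counted in (3.8) for $k=n$ with those counted by $R(X)$. The former have a child, so by (3.12) both kinds have position at most $cn^{1/3}<n$.

Among the nodes in this range, discard the root and its children, the nodes of step $1$ (which lie on a single branch), and the incomplete nodes (at most $2Q(cn^{1/3})$ of them). This removes $O(X)$ nodes.

Let $\pi$ be a remaining node, with position $\ell$ and step $d$. Then $\ell=d+O(X^{1/3})$ by (3.12). Moreover $(0,\tau)\subset J_\pi\subset[0,\tau]$, where $6/\tau=3d^3+O(X)$ by (3.7). The node is counted in (3.8) if

$$n-\ell-6/\tau=3(X^3-d^3)+O(X)$$

is positive, and it is not counted if this quantity is negative.

Since $|X^3-d^3|\ge X^2|X-d|$, this test agrees with the test $\ell\le X$ unless $|\ell-X|=O(X^{1/3})$. Each position $\ell$ in that window carries at most $2Q(\ell)=O(X^{2/3})$ nodes. Therefore $a_n=R(X)+O(X)$, and (3.14) gives (3.10). □

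Recurrences that link a difference of a sequence to its value at a much smaller argument, and the periodic fluctuations they produce, go back to Mahler [10] and de Bruijn [11]. There the argument is divided by a constant, whereas (3.10) takes a cube root. We solve (3.10) directly.

*Theorem 5.* Let $x_i=i$ and $\gamma=\log_34-\frac32$. For each $\Theta\in(0,\infty]$ there is a continuous, strictly positive function $\Phi_\Theta$ of period $1$ such that, as $n\to\infty$,

$$N_n(\Theta)\sim\Phi_\Theta(\log_3\log n)\;n^{3/2}(\log n)^\gamma\qquad(\Theta<\infty), \tag{3.15}$$

$$N_n(\infty)\sim\Phi_\infty(\log_3\log n)\;n^{5/2}(\log n)^\gamma. \tag{3.16}$$

Moreover, $\max\Phi_\Theta/\min\Phi_\Theta\to\infty$ as $\Theta\to0$.

*Proof:*

In the first four steps $\Theta$ is finite.

*Step 1: an integral equation.* Sum (3.10), and compare the sum with an integral using the monotonicity of $A$ and the bound $A(x)=O(x^2)$. For all $x>0$,

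$$A(x)=2\int_0^xA\big((y/3)^{1/3}\big)\,dy+O(x^{4/3}).$$

Put $f(t)=e^{-3t/2}A(e^t/\sqrt3)$. The substitution $y=e^s/\sqrt3$ gives

$$f(t)=\frac2{\sqrt3}\int_{-\infty}^te^{-3(t-s)/2}f(s/3)\,ds+\varepsilon(t),\qquad \varepsilon(t)=O(e^{-t/6}).$$

Let $V$ be a random variable with density $\frac32e^{-3s/2}$ on $s>0$. The equation reads

$$f(t)=\lambda\,\mathbb Ef\Big(\frac{t-V}3\Big)+\varepsilon(t),\qquad \lambda=\frac4{3\sqrt3}=3^\gamma<1. \tag{3.17}$$

Both $f$ and $\varepsilon$ vanish for $t\le0$, so $\varepsilon$ is bounded. Since $f$ is locally bounded and $\lambda<1$, taking suprema over $t\le T$ in (3.17) shows that $f$ is bounded.

*Step 2: convergence.* Let $V_1,V_2,\dots$ be independent copies of $V$. Put $W_p=\sum_{i=1}^p3^{-i}V_i$ and $W=\lim_pW_p$. Then

$$\mathbb EW=\tfrac13,\qquad \mathbb Ee^{W/2}=\prod_{i\ge1}(1-3^{-i-1})^{-1}<\infty.$$

If $V$ is independent of $W_p$, then $(W_p+V)/3$ has the law of $W_{p+1}$. Induction on $p$ using (3.17) therefore gives

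$$\lambda^{-p}f(3^pt)=\mathbb Ef(t-W_p)+\sum_{i=1}^p\lambda^{-i}\,\mathbb E\,\varepsilon(3^it-W_{p-i}). \tag{3.18}$$

The $i$th summand is $O(\lambda^{-i}e^{-3^it/6})$, uniformly in $p$.

For any bounded measurable $g$, the function $s\mapsto\mathbb Eg(s-V_1/3)$ is Lipschitz. Hence $\mathbb Eg(s-W_p)$ converges, uniformly in $s$, to the continuous function $\mathbb Eg(s-W)$. It follows that (3.18) converges locally uniformly on $t>0$ to a continuous function $\Psi$, with

$$\Psi(3t)=\lambda\Psi(t)\quad(t>0),\qquad \Psi(t)=\mathbb Ef(t-W)+O(e^{-t/2})\quad(t\ge1). \tag{3.19}$$

The first identity means that $\Psi(t)=t^\gamma\varphi(\log_3t)$ for a continuous function $\varphi$ of period $1$.

*Step 3: positivity.* Put $m=3b_0/\Theta$. For an integer $d$ with $m+1\le d\le(n/6)^{1/3}$, the phase $S_d$ of $P_0$ lies below $3b_0/(d-1)\le\Theta$. It thus gives a complete child of the root. By (3.7),

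$$6/\tau_{0d}\le6(d^3-d)+6\le n-d,$$

so this child is counted in (3.8) for $k=n$. Hence $a_n\ge(n/6)^{1/3}-m-2$.

Summing, we obtain absolute constants $c_1,c_2>0$ such that $f(t)\ge c_1e^{-t/6}$ for $t\ge3\log(m+2)+c_2$. Markov's inequality gives $\mathbb P(W\le1)\ge2/3$, so (3.19) implies

$$\Psi(t)\ge\tfrac23c_1e^{-t/6}-O(e^{-t/2})\qquad\text{for }t\ge3\log(m+2)+c_2+1. \tag{3.20}$$

Thus $\Psi(t)>0$ for all large $t$, and $\varphi>0$ by periodicity.

Uniform convergence of (3.18) on $[1,3]$ now gives $f(t)\sim\Psi(t)$ as $t\to\infty$. Since $A(n)=(\sqrt3\,n)^{3/2}f(\log n+\log\sqrt3)$ and $\varphi$ is uniformly continuous, (3.9) proves (3.15) with $\Phi_\Theta=2\cdot3^{3/4}\varphi$.

*Step 4: oscillation.* Let $\Theta\le1$, so that all implied constants are absolute. If a node other than the root is counted in (3.8), its first step is at least $m$, by part 4 of *Theorem 2*. That node has a child at position $k$, so (3.11) forces $k>m^3-m$. Hence $a_k\le1$ for $k\le m^3-m$, and $f(t)\le e^{-t/2}$ for $t\le2\log m$.

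By (3.19), $\Psi(2\log m)=O(m^{-1})$. By (3.20), $\Psi(4\log m)\ge\frac12c_1m^{-2/3}$ for large $m$. Therefore $\max\varphi/\min\varphi$ is at least a constant multiple of $m^{1/3}$, which tends to infinity as $\Theta\to0$.

*Step 5: unbounded tilt.* For $j\le n-2$, the last phase of $P_j$ is $S_{j+1}=[3b_j,\infty)$. Hence

$$C_j[0,\infty)=C_j[0,3b_j]-1+C_{j+1}[0,\infty),\qquad C_{n-1}[0,\infty)=2.$$

For $j\ge1$, problem $P_j$ is a translate of $P_0$ with $b_0=2$ and $n-j$ stabilizers. Let $\widehat N_r$ be the count for $b_0=2$, $\Theta=6$ and $r$ stabilizers, and let $\widehat\Phi$ be its periodic factor in (3.15). Then

$$N_n(\infty)=N_n(3b_0)+\sum_{r=2}^{n-1}\widehat N_r+O(n).$$

The first term is $O(n^{3/2})$. The terms with $r<n/\log n$ contribute $O(n^{5/2}(\log n)^{-5/2})$, which is also negligible. For the remaining terms, $\log r/\log n\to1$ uniformly. Summing $r^{3/2}$ gives (3.16) with $\Phi_\infty=\frac25\widehat\Phi$. □

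### *3.4 Generalization to arbitrary spacing.*

We return to $b_0=1$. Define the Pell numbers by $p_0=1$, $p_1=2$ and $p_r=2p_{r-1}+p_{r-2}$. They grow like $(1+\sqrt2)^r$.

*Theorem 6.* For every choice of $0<x_1<\dots<x_n$,

$$n^2+1\le N_n(\infty)\le p_n.$$

The lower bound is attained for $x_i=1-2^{-i}$, and the upper bound is attained for $x_i=10^i$, where $1\le i\le n$.

*Proof:*

*Lower bound.* Every count in (3.6) is at least $1$. Hence $C_j[0,\infty)\ge C_{j+1}[0,\infty)+2(n-j)-1$, and summation gives $n^2+1$. Equality holds exactly when each interval $[0,\tau_{jk}]$ stays within phase $O$ of $P_k$, that is, when

$$\tau_{jk}\le\frac2{x_n-x_k}\qquad\text{whenever }j+2\le k<n. \tag{3.21}$$

By (3.2), $\tau_{jk}\le2h^2/(L(L^2-h^2))$. For $x_i=1-2^{-i}$ we have $L\ge3h$ and $x_n-x_k<h$. Thus $\tau_{jk}\le1/(12h)$, and (3.21) holds.

*Upper bound.* The Pell numbers satisfy $p_r=1+p_{r-1}+2\sum_{i=0}^{r-2}p_i$. So (3.6) and induction give $C_j[0,\infty)\le p_{n-j}$. Equality holds if every state of $P_k$ on $[0,\infty)$ already occurs on $(0,\tau_{jk})$, whenever $j+2\le k<n$.

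Take $x_i=10^i$ and write $h_k=x_k-x_{k-1}$. For $1\le k<n$ and $\sigma\ge6/h_{k+1}$, problem $P_k(\sigma)$ is in phase $S_{k+1}$ with nonnegative exit slope. Then (3.4) gives $\mu_k(\sigma)\le4\sigma/h_{k+1}$.

We claim that the state of $P_k(\sigma)$ is constant for $\sigma\ge s_k:=8/h_{k+1}$. This is clear for $k=n-1$. For smaller $k$, (3.4) shows that the exit slope $s_{k+1}$ is reached at

$$\sigma\le\frac{6+1.6+0.16}{h_{k+1}}<s_k,$$

and the claim follows by downward induction.

Finally, put $\tau=s_k$ in (3.2). Here $h/L\ge0.9$, $\tau=0.8/h$ and $\mu_k(\tau)\le0.32/h^2$. The left side is at most $0.168/h$, while the right side is at least $0.729/h$. Hence $\tau_{jk}>s_k$. The state at $\sigma=0$ persists throughout $O$, so all states of $P_k$ occur on $(0,\tau_{jk})$. □

*Remark 3.* For equal spacing, (3.7) shows that (3.21) holds when $n\le9$, so $N_n(\infty)=n^2+1$ in that range. For $n=10$, the number $\tau_{1,3}$ solves $\tau+\mu_3(\tau)/3=1/3$. Since $\mu_3$ vanishes on $[0,2/7]$, we get $\tau_{1,3}>2/7$, and (3.21) fails. Computations with fewer than ten stabilizers therefore suggest an exact quadratic law that is false in general.

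## 4. CONCLUSIONS

The unique solution of the beam contact LCP has an explicit recursive structure under an end tilt. With $n$ identical stabilizers, the number of contact states ranges from $n^2+1$ to the Pell number $p_n$, depending only on the spacing. For equal spacing, Theorem 5 gives the order $n^{5/2}(\log n)^{\log_34-3/2}$, with one power of $n$ fewer when the tilt is bounded. Even over a bounded range of loads, the beam thus passes through far more states than a string with equal gaps.

The periodic factors are obtained as limits, and we have no closed form for them. We proved that $\Phi_\Theta$ is not constant for small $\Theta$, but have not decided this for every $\Theta$ or for $\Phi_\infty$. The proofs rely on equal gaps, a straight borehole, and the absence of weight and axial force.
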